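# METRICS DEFINED BY POWERS OF AVERAGED BREGMAN DIVERGENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m_F$ be the averaged Bregman divergence of a strictly convex function $F$ on an interval $(A,B)$. Chen, Chen and Rao showed, for smooth $F$, that $m_F^{1/2}$ is a metric exactly when $(\log F'')''\ge0$. We extend their criterion to the powers below $1/2$. If $F''>0$, $\beta\ge0$ and $(\log F'')''\ge-\beta[(x-A)^{-2}+(B-x)^{-2}]$, then $m_F^{1/(2+\beta)}$ is a metric. This exponent is optimal for every $\beta$, on every interval other than the whole line. We also give a necessary and sufficient condition on a continuous $V\ge0$ for the bound $(\log F'')''\ge -V$ to make some fixed power of $m_F$ a metric. At the power $1/2$ we remove the smoothness assumption, and show that the triangle inequality forces an isometric embedding into $L^1$.

**Key words.** Metrics, Bregman divergence, Jensen divergence, log-convexity, isometric embedding

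**AMS subject classifications.** 26D10, 94A17, 51F99

A convex function $F$ measures the discrepancy between two data points through its Bregman divergence. Averaging the divergences from the two points to their midpoint gives a symmetric quantity $m_F$, also known as the Jensen or Burbea–Rao divergence [3]. For $F=x\log x$ it is the Jensen–Shannon divergence, whose square root is a metric [8]. Chen, Chen and Rao [4] proved that for smooth $F$ the square root of $m_F$ is a metric if and only if $F''$ is log-convex.

Later work has concentrated on the square root. Acharyya, Banerjee and Boley [1] obtained Hilbertian metrics when $F(x+y)$ is conditionally positive definite. Virosztek [15], Sra [14] and Zhang [16] treated trace functions of matrices and operators. Briët and Harremoës [2] showed that the Jensen divergence of order $\alpha$ is a squared metric for $0<\alpha\le2$, but not for $2<\alpha<3$. Other powers have been studied for the Jensen–Shannon divergence [13], for $f$-divergences [9], and for a min-max symmetrization [5].

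Log-convexity excludes functions as simple as $x^3$ on the half line. For nearest neighbor search, however, any power of $m_F$ that is a metric will serve, since all powers rank neighbors in the same order. An example in [4] shows that such a power need not exist. We know of no earlier general criterion giving one when $F''$ is not log-convex.

Our contributions concern functions of one real variable, and are as follows.

- For each power below $1/2$ we give a sharp sufficient condition (Theorem 2.8), which becomes that of [4] at the power $1/2$. It yields the exact exponent $1/\alpha$ for the Jensen divergence of order $\alpha>2$ on a countably infinite alphabet (Corollary 2.9).
- We characterize the continuous nonpositive lower bounds on $(\log F'')''$ that guarantee a fixed metric power (Theorem 2.7).
- With no smoothness assumption, $\sqrt{m_F}$ is a metric if and only if it embeds isometrically in $L^1$, and if and only if $F\in C^2$ with $F''$ log-convex (Theorem 3.2). No strictly convex normed space can replace $L^1$ here.

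## 1. Preliminaries and notations

Throughout, $\Omega=(A,B)$ with $-\infty\le A<B\le\infty$, and $F:\Omega\to\mathbf R$ is strictly convex. We put $1/\infty=0$. Log-convex functions are understood to be positive.

**Definition 1.1 (Averaged Bregman divergence).** *For $x,y\in\Omega$ let*
$$m_F(x,y):=\tfrac12\big(F(x)+F(y)\big)-F\big(\tfrac{x+y}2\big).$$
*For $a<c$ let $T_{ac}(x):=\max\{0,\min(x-a,c-x)\}$.*

The following facts are standard; compare [4, Lemma 2.1].

**Lemma 1.2.**

1. *$m_F(x,y)$ increases when the interval $[x,y]$ is enlarged. Hence, for $r>0$, $m_F^r$ is a metric if and only if*
$$m_F(a,c)^r\le m_F(a,b)^r+m_F(b,c)^r\tag{1.1}$$
*for all $a<b<c$ in $\Omega$. In that case every smaller positive power is also a metric.*
2. *If $F\in C^2[a,c]$, then*
$$m_F(a,c)=\frac12\int_a^c T_{ac}F''\,dx=\frac18\int_a^c\!\!\int_a^cF''\Big(\frac{x+y}2\Big)\,dx\,dy.\tag{1.2}$$

*Proof.* For $y>x$ the right derivative of $m_F(x,y)$ in $y$ is $\frac12(F'_+(y)-F'_+(\frac{x+y}2))>0$, and the other endpoint is similar. So (1.1) is the only triangle inequality that can fail. Smaller powers are handled by the subadditivity of $t^s$ for $0<s\le1$. Integrating twice gives (1.2). □

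The validity of (1.1) is unaffected by multiplying $F$ by a positive constant, or by an affine change of variable.

## 2. Power metrics

### 2.1. The critical power $1/(2+\beta)$

If $F''$ vanishes at an endpoint, its order of vanishing limits the exponent.

**Lemma 2.1.** *Let $A$ be finite, $\beta\ge0$, $F\in C^2(\Omega)$, and $F''(x)=O((x-A)^\beta)$ as $x\downarrow A$. If $m_F^r$ is a metric, then $r\le1/(2+\beta)$.*

*Proof.* Take $A=0$. Since $F''$ is bounded near $0$, $F$ has a $C^1$ extension to $0$, and (1.1) remains true for $a=0$. Fix $c\in\Omega$. By (1.2), $m_F(0,\epsilon)=O(\epsilon^{2+\beta})$. On the other hand,
$$m_F(\epsilon,c)=m_F(0,c)-\tfrac12\big(F'(c/2)-F'(0)\big)\epsilon+o(\epsilon),$$
and $F'(c/2)>F'(0)$. Thus (1.1) at the points $0,\epsilon,c$ gives $\epsilon=O(\epsilon^{r(2+\beta)})$ as $\epsilon\downarrow0$. □

### 2.2. Necessary condition

We now ask how far log-convexity may be relaxed.

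**Definition 2.2.** *For a continuous $V\ge0$ on $\Omega$, let*
$$\mathbb F(V):=\{F\in C^4(\Omega):\ F''>0,\ (\log F'')''\ge-V\}.$$
*Call $V$ admissible if there is $r>0$ such that $m_F^r$ is a metric for all $F\in\mathbb F(V)$.*

By [4], $V=0$ is admissible with $r=1/2$.

**Theorem 2.3 (Necessary condition).** *If $V$ is admissible, there is $\beta\in[0,\infty)$ such that*
$$\int_x^yV\le\frac{\beta}{x-A}+\frac{\beta}{B-y}\qquad\text{for all }x<y\text{ in }\Omega.\tag{2.1}$$

*Proof.* Let $r$ be as in Definition 2.2, and put $C:=2+2^{1+1/r}$. We claim that, for $\ell>0$,
$$\min(b-A,B-b)>C\ell\quad\Longrightarrow\quad\int_{b-\ell}^{b+\ell}V<\frac2\ell.\tag{2.2}$$

Suppose this fails. Choose $F\in\mathbb F(V)$ so that $h=F''$ satisfies $(\log h)''=-V$ and $(\log h)'(b-\ell)=1/\ell$. Then $h\le\ell h'$ to the left of $b-\ell$, and $h\le-\ell h'$ to the right of $b+\ell$. Choose $L>C\ell$ so that $a=b-L$ and $c=b+L$ lie in $\Omega$. Integration by parts gives
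$$\int_{b+\ell}^c(x-b-\ell)h\le-\ell\int_{b+\ell}^c(x-b-\ell)h'\le\ell\int_{b+\ell}^ch,$$
and likewise on $[a,b-\ell]$. With $M=\int_a^ch$, it follows that $\int_a^c|x-b|h\le2\ell M$.

On $[a,c]$ we have $T_{ac}=L-|x-b|$ and $T_{ab},T_{bc}\le|x-b|$. Hence
$$m_F(a,c)\ge\tfrac12(L-2\ell)M,\qquad m_F(a,b)\le\ell M,\qquad m_F(b,c)\le\ell M.$$
Now (1.1) gives $L\le C\ell$, a contradiction. This proves (2.2).

If $\Omega=\mathbf R$, letting $\ell\to\infty$ gives $V=0$. Otherwise we may assume $A=0$. Put $\kappa=(2C+1)/(2C-1)$. For $0<x<B/2$, the interval $[x,\kappa x]$ has half-length $\ell=x/(2C-1)$. Its center is at distance at least $(2C-2)\ell>C\ell$ from the endpoints of $\Omega$. So $\int_x^{\kappa x}V\le4C/x$. Summing over those of $x,\kappa x,\kappa^2x,\dots$ that are less than $B/2$ gives
$$\int_x^{B/2}V\le\frac{2C(2C+1)}x.$$
If $B=\infty$ this is (2.1). If $B<\infty$, add the reflected estimate for the right half of $\Omega$. □

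On the half line, (2.1) reads $\sup_x x\int_x^\infty V<\infty$. This is the condition familiar from the weighted Hardy inequality [11].

### 2.3. Sufficient condition

We first replace a log-convex factor of $F''$ by an exponential. Comparison with exponentials is the idea of [4, Lemmas 2.6–2.8]. Here it is carried out by the classical method of counting sign changes [10].

**Lemma 2.4.** *Fix $a<b<c$ and $r=1/\alpha$ with $\alpha>1$. Let $W$ be continuous on $[a,c]$ and positive on $(a,c)$. Suppose (1.1) holds whenever $F''=e^{\lambda x}W$ with $\lambda\neq0$. Then it holds for every $F\in C^2[a,c]$ such that $k:=F''/W$ is log-convex on $(a,c)$.*

*Proof.* By continuity the hypothesis also holds for $\lambda=0$. For $X,Y>0$, Hölder's inequality gives
$$(X^{1/\alpha}+Y^{1/\alpha})^\alpha=\min_{0<t<1}\big(t^{1-\alpha}X+(1-t)^{1-\alpha}Y\big).$$
So (1.1) says that $\int K_tF''\ge0$ for all $t\in(0,1)$, where
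$$K_t:=t^{1-\alpha}T_{ab}+(1-t)^{1-\alpha}T_{bc}-T_{ac}.$$

On $(a,b]$ the ratio $T_{ab}/T_{ac}$ equals $1$ up to the point $(a+b)/2$. After that it equals $\max(\frac{b-x}{x-a},\frac{b-x}{c-x})$, which decreases to $0$. The situation on $[b,c)$ is symmetric. Hence there are $a<x_1<b<x_2<c$ such that $K_t\le0$ on $[x_1,x_2]$ and $K_t\ge0$ elsewhere.

Let $Ce^{\lambda x}$ agree with $k$ at $x_1$ and $x_2$. By log-convexity, $k\le Ce^{\lambda x}$ on $[x_1,x_2]$ and $k\ge Ce^{\lambda x}$ elsewhere. Therefore
$$\int K_t\,kW\ge C\int K_t\,e^{\lambda x}W\ge0.\qquad\square$$

Next we contract the whole interval onto each of its two parts, so that the three divergences become integrals over the same square. Contractions toward a point are used in a similar spirit in the measure contraction property [12]. Write $\sigma(t):=(\sinh t)/t$, which is increasing for $t>0$.

**Lemma 2.5.** *Let $0<b<c$ and $\theta:=(1-e^{-b})/(1-e^{-c})$. On $(0,c)^2$ put $z=(x+y)/2$ and $d\nu=\frac18e^{-x-y}dx\,dy$. There are continuous functions $u,v$ of $(x,y)$, with $0<u<z<v<c$, that have the following properties.*

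*If $F''(x)=e^{-2x}\omega(x)$ is continuous on $[0,c]$, then*
$$m_F(0,c)=\int\omega(z)\,d\nu,\quad m_F(0,b)=\theta^2\!\int\omega(u)\,d\nu,\quad m_F(b,c)=(1-\theta)^2\!\int\omega(v)\,d\nu.\tag{2.3}$$
*Moreover,*
$$u\le\theta z,\qquad \frac{ue^{-u}}{ze^{-z}}\ge\theta\,\frac{\sigma(z)}{\sigma(u)}\ge\theta,\tag{2.4}$$
$$c-v\ge(1-\theta)(c-z),\qquad e^{-v}\ge\theta e^{-c}+(1-\theta)e^{-z}.\tag{2.5}$$

*Proof.* Define increasing bijections $S:[0,c]\to[0,b]$ and $R:[0,c]\to[b,c]$ by
$$e^{-S(x)}=1-\theta+\theta e^{-x},\qquad e^{-R(x)}=\theta e^{-c}+(1-\theta)e^{-x}.$$
On $(0,c)$ we have $S(x)<x<R(x)$. Put $u=\frac12(S(x)+S(y))$ and $v=\frac12(R(x)+R(y))$. Since $e^{-S}dS=\theta e^{-x}dx$ and $e^{-R}dR=(1-\theta)e^{-x}dx$, a change of variables in (1.2) gives (2.3).

Convexity of the exponential gives $S(x)\le\theta x$ and $R(x)\le\theta c+(1-\theta)x$. These imply the first inequalities in (2.4) and (2.5). The second inequality in (2.5) is the Cauchy–Schwarz inequality applied to $e^{-v}=(e^{-R(x)}e^{-R(y)})^{1/2}$.

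Finally,
$$1-\theta+\theta e^{-2z}-e^{-2u}=\theta(1-\theta)(1-e^{-x})(1-e^{-y})\ge0,$$
so $1-e^{-2u}\ge\theta(1-e^{-2z})$. As $1-e^{-2t}=2te^{-t}\sigma(t)$, this completes (2.4). □

Log-convexity of $F''$ means that $F'''/F''$ never decreases. The next theorem allows it to decrease by a controlled amount.

**Theorem 2.6 (Sufficient condition).** *Let $F\in C^3(\Omega)$, $F''>0$ and $g:=F'''/F''$. Suppose that $\beta_1,\beta_2\ge0$ and*
$$g(x)-g(y)\le\frac{\beta_1}{x-A}+\frac{\beta_2}{B-y}\qquad\text{for all }x<y\text{ in }\Omega.\tag{2.6}$$
*Then $m_F^{1/(2+\beta_1+\beta_2)}$ is a metric.*

*Proof.* Put $\alpha=2+\beta_1+\beta_2$ and fix $a<b<c$ in $\Omega$. The function
$$\psi(x):=\max_{a\le s\le x}\Big(g(s)-\frac{\beta_1}{s-A}\Big)$$
is continuous and nondecreasing on $[a,c]$. By (2.6), $-\beta_2/(B-x)\le g-\psi\le\beta_1/(x-A)$. Thus $F''=kW$, where $k=\exp\int\psi$ is log-convex and
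$$-\frac{\beta_2}{c-x}\le(\log W)'\le\frac{\beta_1}{x-a}\qquad\text{on }(a,c).\tag{2.7}$$
By Lemma 2.4 we may assume $F''=e^{\lambda x}W$ with $\lambda\ne0$.

Affine changes of variable preserve (2.7), except that a reflection exchanges $\beta_1$ and $\beta_2$. This exchange does not alter $\alpha$. So we may assume $a=0$ and $\lambda=-(2+\beta_1)$.

Apply Lemma 2.5 with $\omega=e^{-\beta_1x}W$. By (2.7), (2.4) and (2.5),
$$\frac{\omega(u)}{\omega(z)}\ge\Big(\frac{ue^{-u}}{ze^{-z}}\Big)^{\beta_1}\ge\theta^{\beta_1+\beta_2},\qquad
\frac{\omega(v)}{\omega(z)}\ge e^{-\beta_1(v-z)}\Big(\frac{c-v}{c-z}\Big)^{\beta_2}\ge(1-\theta)^{\beta_1+\beta_2}.$$
Now (2.3) gives $m_F(0,b)\ge\theta^\alpha m_F(0,c)$ and $m_F(b,c)\ge(1-\theta)^\alpha m_F(0,c)$. Taking $\alpha$-th roots and adding proves (1.1). □

For $F\in\mathbb F(V)$ we have $g(x)-g(y)\le\int_x^yV$. Theorems 2.3 and 2.6 therefore combine into a characterization.

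**Theorem 2.7.** *A continuous $V\ge0$ is admissible if and only if (2.1) holds for some finite $\beta\ge0$. One may then take $r=1/(2+\beta)$ on a half line and $r=1/(2+2\beta)$ on a bounded interval. On the whole line only $V=0$ is admissible.*

We do not know whether the factor $2$ in $2\beta$ can be removed in general. For inverse square bounds it can.

**Theorem 2.8 (Sharp exponent).** *Let $\beta\ge0$, $F\in C^2(\Omega)$ and $F''>0$. Suppose that, in the sense of distributions,*
$$(\log F'')''\ge-\frac{\beta}{(x-A)^2}-\frac{\beta}{(B-x)^2}.\tag{2.8}$$
*Then $m_F^r$ is a metric for $0<r\le1/(2+\beta)$. If $\Omega\ne\mathbf R$, some smooth $F$ satisfying (2.8) admits no larger exponent.*

The first assertion needs a finer use of Lemma 2.5, and is proved in the appendix. For the second, reflect if necessary so that $A$ is finite, and apply Lemma 2.1 to $F''=(x-A)^\beta$.

Theorem 2.8 and Lemma 2.1 determine all metric powers in the following examples.

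| Function | $\Omega$ | $m_F^r$ is a metric exactly for |
|---|---|---|
| $F=x^\alpha$, $\alpha\ge2$ | $(0,\infty)$ | $0<r\le1/\alpha$ |
| $F=\sinh x$ | $(0,\infty)$ | $0<r\le1/3$ |
| $F''=x^\beta e^{\lambda x}$, $\beta\ge0$, $\lambda\in\mathbf R$ | $(0,\infty)$ | $0<r\le1/(2+\beta)$ |
| $F''=x^{\beta}(1-x)^{\beta'}$, $\beta\ge\beta'\ge0$ | $(0,1)$ | $0<r\le1/(2+\beta)$ |

TABLE 2.1. *Exact exponents.*

**Remark 2.1.** Theorem 2.7 characterizes lower bounds, not individual functions. For $r<1/2$, no local condition can characterize the individual functions. Indeed, every smooth $F$ with $F''>0$ satisfies (2.8) with arbitrarily small $\beta$ on a short enough interval about any given point. So $m_F^r$ is always a metric locally. Yet $\sqrt{1+x^2}$ has no metric power on $\mathbf R$ [4, Remark 2.1].

### 2.4. Extension to functions

For measurable $\Omega$-valued functions $f_1,f_2$ on a measure space, put $M_F(f_1,f_2)=\int m_F(f_1,f_2)\,d\mu$. Suppose $m_F^r$ is a metric and $r\le1/2$. Then $M_F^r$ is the $L^{1/r}$ norm of $m_F(f_1,f_2)^r$. As in [4, Theorem 2.10], Minkowski's inequality shows that it satisfies the triangle inequality.

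The Jensen divergence of order $\alpha$ [2] is $JD_\alpha(P,Q)=\sum_im_F(p_i,q_i)$, with $F(x)=x^\alpha/(\alpha-1)$.

**Corollary 2.9.** *Let $\alpha\ge2$ and $r>0$. Then $JD_\alpha^r$ is a metric on the probability distributions on $\mathbf N$ if and only if $r\le1/\alpha$.*

*Proof.* Sufficiency follows from Theorem 2.8, the continuity of $F$ at $0$, and the preceding paragraph.

For necessity, let $0<x<1$, and let $P_x$ have one entry $x$ followed by $N$ entries $(1-x)/N$. Then
$$JD_\alpha(P_x,P_y)=m_F(x,y)+N^{1-\alpha}m_F(1-x,1-y).$$
Letting $N\to\infty$ shows that $m_F^r$ is a metric on $(0,1)$. Now apply Lemma 2.1 with $\beta=\alpha-2$. □

## 3. Square root metrics

In this section $d:=\sqrt{m_F}$, and $F$ is only assumed to be strictly convex.

### 3.1. Must smoothness be assumed?

The necessity proof in [4] uses a Taylor expansion. In fact, the triangle inequality supplies the regularity by itself.

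**Lemma 3.1.** *If (1.1) holds with $r=1/2$ whenever $b=(a+c)/2$, then $F\in C^2(\Omega)$ and $F''$ is log-convex.*

*Proof.* Write $D_\epsilon f(x)=f(x+\epsilon)-2f(x)+f(x-\epsilon)$ and $E=D_\epsilon F$. For the triple $x-2\epsilon,x,x+2\epsilon$, the three values of $2m_F$ are
$$E(x-\epsilon),\qquad E(x+\epsilon),\qquad E(x-\epsilon)+2E(x)+E(x+\epsilon).$$
Squaring (1.1) gives $E(x)\le\sqrt{E(x-\epsilon)E(x+\epsilon)}$. By the arithmetic-geometric mean inequality, $D_\epsilon(e^{\lambda x}D_\epsilon F)\ge0$ for every real $\lambda$.

For a test function $\varphi\ge0$ and small $\epsilon$, we obtain $\int F\,D_\epsilon(e^{\lambda x}D_\epsilon\varphi)\ge0$. Dividing by $\epsilon^4$ and letting $\epsilon\to0$ shows that $(e^{\lambda x}F'')''\ge0$ as a distribution. Thus $e^{\lambda x}F''$ is a convex function for every $\lambda$. In particular $h=F''$ is continuous and nonnegative, so $F\in C^2$, and
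$$2h(x)\le e^{\lambda t}h(x+t)+e^{-\lambda t}h(x-t).$$
Taking the infimum over $\lambda$ gives $h(x)^2\le h(x+t)h(x-t)$.

If $h(x_0)=0$, this makes $h$ vanish on the interval $(x_0+\Omega)/2$, contrary to strict convexity. So $\log h$ is continuous and midpoint convex, hence convex. □

### 3.2. Embedding in $L^1$

We will show that the mixed derivative of $d$ is nonnegative off the diagonal. Together with monotonicity, this is Kalmanson's four-point condition. Finite metrics with that property are known to be nonnegative combinations of cuts by intervals [6, 7]. Formula (3.2) below is a continuous version of this decomposition.

**Theorem 3.2.** *For a strictly convex $F$ on an open interval $\Omega$, the following are equivalent.*

1. *$d$ satisfies the triangle inequality on equally spaced triples.*
2. *$d$ is a metric.*
3. *$F\in C^2(\Omega)$ and $F''$ is log-convex.*
4. *$(\Omega,d)$ is isometric to a subset of an $L^1$ space.*

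*Proof.* Clearly (4) implies (2) and (2) implies (1). By Lemma 3.1, (1) implies (3).

Assume (3), and write $h=F''$ and $m=m_F$. For $s<t$ put $z=(s+t)/2$ and $\ell=(t-s)/2$. Then
$$\partial_tm=\tfrac12\int_0^\ell h(z+\xi)\,d\xi,\qquad \partial_sm=-\tfrac12\int_0^\ell h(z-\eta)\,d\eta,\qquad\partial_s\partial_tm=-\tfrac14h(z),$$
and $2m=\int_0^\ell\int_0^\ell h(z+\xi-\eta)\,d\xi\,d\eta$. Consequently
$$\rho(s,t):=\partial_s\partial_td=\frac1{16m^{3/2}}\int_0^\ell\!\!\int_0^\ell\big[h(z+\xi)h(z-\eta)-h(z)h(z+\xi-\eta)\big]\,d\xi\,d\eta.\tag{3.1}$$
The points $z$ and $z+\xi-\eta$ lie between $z-\eta$ and $z+\xi$, and the two pairs have the same sum. So $\rho\ge0$ by log-convexity.

Let $p<x<y<q$ be points of $\Omega$. Integrate $\rho$ over the rectangles $(p,x)\times(x,y)$ and $(x,y)\times(y,q)$, using monotone convergence at the corners on the diagonal. The sum of the two integrals is $2d(x,y)-\Gamma_{pq}(x,y)$, where
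$$\Gamma_{pq}(x,y)=[d(p,y)-d(p,x)]+[d(x,q)-d(y,q)].$$
The quantity $\Gamma_{pq}$ is nonnegative by Lemma 1.2, and it is additive over adjacent intervals.

Let $\chi_x$ be the indicator of $\{(s,t):s<x<t\}$. As $p\downarrow A$ and $q\uparrow B$, the sum of the integrals increases to $\iint|\chi_x-\chi_y|\rho$. Hence $\Gamma_{pq}(x,y)$ decreases to a nonnegative additive limit. Write this limit as $\gamma(y)-\gamma(x)$, with $\gamma$ nondecreasing. We obtain
$$2d(x,y)=|\gamma(x)-\gamma(y)|+\iint_{s<t}|\chi_x-\chi_y|\,\rho\,ds\,dt.\tag{3.2}$$
For fixed $x_0\in\Omega$, the map $x\mapsto\frac12(\gamma(x),\chi_x-\chi_{x_0})$ is therefore an isometry into the $L^1$ space $\mathbf R\oplus_1L^1(\rho\,ds\,dt)$. □

**Remark 3.1 (A counterexample).** One cannot replace $L^1$ by a strictly convex normed space, such as a Hilbert space or $L^p$ with $1<p<\infty$.

Take $F=e^{|x|}-1-|x|$ on $\mathbf R$, so that $F''=e^{|x|}$ is log-convex. On each half line, $d(x,y)=|e^{|x|/2}-e^{|y|/2}|/\sqrt2$ is additive. An isometry $\Phi$ into a strictly convex space with $\Phi(0)=0$ must therefore satisfy $\Phi(\pm x)=d(0,x)e_\pm$ for $x>0$, with fixed unit vectors $e_\pm$. The ratio
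$$\frac{m_F(-x,x)}{m_F(0,x)}=\frac{2(e^x-1-x)}{(e^{x/2}-1)^2}$$
would then be constant. But it tends to $4$ as $x\to0$ and to $2$ as $x\to\infty$.

## Appendix A. Proof of the sharp exponent

*Proof of Theorem 2.8.* Put $\alpha=2+\beta$ and fix $a<b<c$ in $\Omega$. By (2.8), the function $F''/((x-a)(c-x))^\beta$ is log-convex on $(a,c)$. By Lemma 2.4 and an affine change of variable, it suffices to treat $a=0$ and
$$F''(x)=e^{-2x}p(x)^\beta,\qquad p(x):=x(c-x)e^{-x}.$$
In the notation of Lemma 2.5, set
$$P=\frac{p(u)}{\theta\,p(z)},\qquad Q=\frac{p(v)}{(1-\theta)\,p(z)}.$$
Let $\|\cdot\|$ be the norm of $L^\alpha(p(z)^\beta d\nu)$. By (2.3), $m_F(0,c)^{1/\alpha}=\|1\|$. Minkowski's inequality and the weighted arithmetic-geometric mean inequality give
$$m_F(0,b)^{1/\alpha}+m_F(b,c)^{1/\alpha}=\|\theta P^{\beta/\alpha}\|+\|(1-\theta)Q^{\beta/\alpha}\|\ge\|(P^\theta Q^{1-\theta})^{\beta/\alpha}\|.$$
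It is therefore enough to prove the pointwise inequality
$$\theta\log P+(1-\theta)\log Q\ge0.\tag{A.1}$$

We first estimate $P$. By (2.4) and $c-u\ge c-z$, we have $P\ge\sigma(z)/\sigma(\theta z)$. The function
$$\frac{(\log\sigma)'(t)}t=\frac{t\coth t-1}{t^2}=\sum_{n\ge1}\frac2{t^2+n^2\pi^2}$$
is positive and decreasing. Integrating $(\log\sigma)'$ from $\theta z$ to $z$ gives
$$\log P\ge\frac{1-\theta^2}2(z\coth z-1)\ge\frac{1-\theta^2}2(z-1)_+.\tag{A.2}$$

To estimate $Q$, put $\delta=v-z>0$ and $q(t)=t/(1-e^{-t})$. By (2.5), $1-\theta\le(e^{-v}-e^{-c})/(e^{-z}-e^{-c})$. Hence
$$Q\ge\frac vz\cdot\frac{q(c-v)}{q(c-z)}.$$
The function $1/q(t)=\int_0^1e^{-ts}ds$ is log-convex and equals $1$ at $0$. So $q(c-z)\le q(c-v)q(\delta)$. Also $1\le q(\delta)\le1+\delta$. It follows that
$$-\log Q\le\frac1Q-1\le\frac{z(q(\delta)-1)-\delta}{z+\delta}\le\frac{(z-1)(q(\delta)-1)}{z+\delta}\le(z-1)_+\,\frac{q(\delta)-1}{1+\delta}.\tag{A.3}$$

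Let $\tau=1-e^{-\delta}$. Then $q(\delta)=\delta/\tau$, and $\tau\le\theta$ by (2.5). We claim that
$$\frac{q(\delta)-1}{1+\delta}\le\frac{\tau(1+\tau)}2.\tag{A.4}$$
After clearing denominators, this reads
$$\delta\Big(1-\frac{\tau^2}2-\frac{\tau^3}2\Big)\le\tau+\frac{\tau^2}2+\frac{\tau^3}2.$$
Substitute $\delta=\sum_{n\ge1}\tau^n/n$. The left side becomes
$$\tau+\frac{\tau^2}2-\frac{\tau^3}6+\sum_{n\ge4}\Big(\frac1n-\frac1{2(n-2)}-\frac1{2(n-3)}\Big)\tau^n.$$
Every coefficient in the last sum is negative, which proves (A.4).

Combining (A.3), (A.4), $\tau\le\theta$ and (A.2), we get
$$-(1-\theta)\log Q\le\frac{\theta(1-\theta^2)}2(z-1)_+\le\theta\log P.$$
This is (A.1). Thus $m_F^{1/\alpha}$ is a metric, and so are the smaller powers by Lemma 1.2. □
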